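\documentclass[11pt]{article}
\usepackage{fullpage}
\usepackage{amsmath,amsthm,amssymb,enumerate}
\usepackage[colorlinks,linkcolor=cyan,citecolor=blue]{hyperref}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}[theorem]{Assumption}
\newcommand{\ep}{\varepsilon}
\newcommand{\Law}{\mathrm{Law}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\dist}{\operatorname{dist}}
\newcommand{\C}{\mathcal C}
\newcommand{\F}{\mathcal F}
\newcommand{\W}{\mathcal W}
\newcommand{\E}{\mathbb E}
\newcommand{\R}{\mathbb R}
\newcommand{\op}{\mathrm{op}}
\newcommand{\tO}{\widetilde{\mathcal O}}

\begin{document}
\begin{center}
{\Large\bf Reflected Anchored Langevin Algorithms with Barrier Anchors:\\[2pt]
First Order Accuracy on Every Convex Body}

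\bigskip
Claude. Autonomous unpublished manuscript
\end{center}

\begin{abstract}
Reflected anchored Langevin Monte Carlo (RALMC) samples a non-differentiable target on a convex set with the help of a smooth reference potential, the anchor. Tu, Wang, Wang, Zhang and Zhu proved a 2-Wasserstein error of order $\eta^{1/4}$ in the stepsize, up to logarithms, and an iteration complexity $\tO(\ep^{-4})$. We show that adding an explicit barrier to the anchor reduces the error to order $\eta$. For every Lipschitz potential on every convex body, RALMC then reaches accuracy $\ep$ in $\tO(d^{7/2}/\ep)$ iterations, using only values of the potential and projections. Neither dissipativity nor a smooth boundary is needed. We also prove lower bounds. The dependence on $\ep$ is sharp for barrier anchors up to a logarithm. On smooth bodies, every fixed anchor that is regular up to the boundary needs $\Omega(\ep^{-2})$ iterations, and so does projected Langevin Monte Carlo.
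\end{abstract}

\section{Introduction}

Bayesian inference under parameter constraints calls for samples from a distribution
\begin{equation}\label{eq:target}
\pi(dx)=Z^{-1}e^{-U(x)}\mathbf 1_{\C}(x)\,dx,
\end{equation}
where $\C\subset\R^d$ is a convex body. Sparsity priors make the potential $U$ Lipschitz but not differentiable. The \textit{anchored Langevin dynamics} of \cite{GNZZ} avoids $\nabla U$ by running the Langevin dynamics of a smooth \textit{anchor} $U_0$ at the speed $e^{U-U_0}$. Tu, Wang, Wang, Zhang and Zhu \cite{RALD} adapted it to \eqref{eq:target}. Their \textit{reflected anchored Langevin Monte Carlo} (RALMC) is
\begin{equation}\label{eq:RALMC}
x_{k+1}=\mathcal P_{\C}\left(x_k+\eta b(x_k)+\sqrt{2\eta}\,\sigma(x_k)\xi_{k+1}\right),
\qquad \sigma:=e^{(U-U_0)/2},\quad b:=-\sigma^2\nabla U_0,
\end{equation}
with Euclidean projection $\mathcal P_{\C}$ and independent standard Gaussian vectors $\xi_k$. For smooth $U$, the choice $U_0=U$ gives \textit{projected Langevin Monte Carlo} (PLMC) \cite{BEL}.

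The main theorem of \cite{RALD} bounds the $\W_2$ discretization error of \eqref{eq:RALMC} by a multiple of $\eta^{1/4}(k\eta\log k)^{1/2}$. It requires a $C^{1,1}$ boundary, Lipschitz coefficients and a sufficiently dissipative drift. The resulting complexity is $\tO(\ep^{-4})$, made explicit as $\tO(d^4\ep^{-4})$ when $\sigma\equiv1$. For constant anchors, a second theorem gives $\tO(\ep^{-4})$ without dissipativity, with constants that involve the heat kernel.

The exponent $1/4$ is common in the analysis of projected schemes \cite{Lam,Leh}. Recently, \cite{NWWZ} obtained the order $\sqrt\eta\log(1/\eta)$ in $\W_1$ and the complexity $\tO(\ep^{-4})$ in $\W_2$, for $C^5$ potentials on possibly nonconvex $C^5$ domains. Projection is known to limit the weak order to $1/2$ \cite{CPS}. Reflecting the overshoot restores weak order one when the boundary, the coefficients and the test functions are smooth \cite{BGT,LST}. Without constraints, $\W_2$ complexities of order $\tO(1/\ep)$ were recently proved for strongly log concave targets, with a Lipschitz gradient in \cite{PW} and with a convex Lipschitz component in \cite{XZ}. We know of no earlier first order $\W_2$ bound for an unadjusted Langevin algorithm on a general convex body. Samplers that preserve $\pi$ exactly, such as hit-and-run \cite{LV}, can have polylogarithmic dependence on $\ep$ and are outside this comparison.

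In this paper we keep the update \eqref{eq:RALMC} and use the freedom to choose the anchor. We let $U_0$ grow like $-2\log\dist(x,\partial\C)$, so that $\sigma$ vanishes linearly at the boundary. The target does not change, because the scaling factor compensates for any anchor. On the unit ball, for example, $U_0=-2\log(1-|x|^2)$ gives
\begin{equation}\label{eq:ball}
b(x)=-4e^{U(x)}(1-|x|^2)\,x,\qquad \sigma(x)=e^{U(x)/2}(1-|x|^2).
\end{equation}
Slowing down near the boundary is a familiar idea. It underlies mirror and Dikin type Langevin methods \cite{LTVW,CP} and the multiscale walks of \cite{NRS}. Scalar time rescalings that preserve the target are studied in \cite{LLLH,ERY}. What we add is the following.

\begin{itemize}
\item For anchors of barrier type, RALMC has a $\W_2$ discretization error of order $\eta$, with no logarithm and no dissipativity assumption (Theorem~\ref{thm:main}). The bound holds for exponentially many iterations, and for all iterations if an exponentially small tail of the noise is cut off.
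\item Every convex body has such a barrier, computable from logarithmically many projections. For every Lipschitz potential this gives $\tO(d^{7/2}/\ep)$ iterations when the radii of $\C$ and the Lipschitz constant are fixed (Theorem~\ref{thm:explicit}). All targets admitted by the two theorems of \cite{RALD} are covered, since their assumptions make $U=U_0+2\log\sigma$ Lipschitz.
\item The change of anchor is necessary. On a smooth body, each fixed anchor of the kind used in \cite{RALD} needs $\Omega(\ep^{-2})$ iterations. Each barrier anchor needs $\Omega(\ep^{-1})$ (Theorem~\ref{thm:lower}). In particular RALMC has a lower iteration complexity than PLMC as $\ep\to0$, whereas \cite{RALD} compares the two algorithms over one step.
\end{itemize}

The proof estimates densities in $L^2(\pi)$ and does not couple the chain to a diffusion. The bias is identified through a Poisson equation, as in \cite{MST,XZ}, and converted to $\W_2$ by an inequality of Peyre \cite{Pey}. The usual expansion of the Poisson solution needs more derivatives than a Lipschitz potential provides. We make up for this by showing that the density of the chain has one derivative, with a bound that is uniform in $\eta$.

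\subsection*{Notations}

\begin{itemize}
\item $\Omega$ is the interior of $\C$. We write $\pi$ also for the density of \eqref{eq:target}, and $\mu_k:=\Law(x_k)$.
\item $|\cdot|$ is the Euclidean or Frobenius norm, and $|\cdot|_\op$ is the operator norm. The symbols $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ refer to $L^2(\pi)$.
\item $\W_2$ is the 2-Wasserstein distance, and $\chi_0:=\|d\mu_0/d\pi-1\|^2$ is the initial $\chi^2$ divergence.
\item The constants $c,C>0$, including those implicit in $O(\cdot)$, may change between lines. They depend only on the number $\omega$ of Assumption~\ref{as:barrier}, and not on $d$, except in Theorem~\ref{thm:lower} and its proof. The notation $\tO$ hides logarithms, including $\log(1+\chi_0)$.
\end{itemize}

\section{Main Results}

The next assumption is in force everywhere.

\begin{assumption}\label{as:set}
The set $\C$ is compact and convex, with $B(0,r)\subset\C\subset B(0,R)$ for some $0<r\le R$. The potential $U$ is Lipschitz on $\C$.
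\end{assumption}

Let $C_P$ be the best constant in $\Var_\pi(u)\le C_P\|\nabla u\|^2$, $u\in H^1(\Omega)$, and put $\bar R:=R+\sqrt{C_P}$. The uniform law on $\C$ has Poincar\'e constant at most $R^2$ by the Payne--Weinberger inequality \cite{PW60}. Comparing densities gives $C_P\le R^2e^{2LR}$ when $U$ is $L$-Lipschitz.

\subsection{Continuous time analysis}

We need only the generator of the continuous dynamics. Define
\[
\mathcal Lf:=\sigma^2(\Delta f-\nabla U_0\cdot\nabla f),\qquad
\F:=\left\{u\in H^1_{\rm loc}(\Omega):\|u\|+\|\sigma\nabla u\|<\infty\right\}.
\]

\begin{assumption}[Barrier anchor]\label{as:barrier}
We have $U_0\in C^{1,1}_{\rm loc}(\Omega)$ and $\sigma(x)\to0$ as $x\to\partial\C$. There are $V\in C^{1,1}_{\rm loc}(\Omega)$ and numbers $\ell>0$, $\omega\ge0$, $\kappa\ge d$ such that:
\begin{enumerate}[(i)]
\item almost everywhere in $\Omega$, for both $W=U_0$ and $W=V$,
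\[
|U-V|\le\omega,\qquad |\nabla\sigma|\le\ell,\qquad \sigma|\nabla W|\le\ell,\qquad \sigma^2|\nabla^2W|_\op\le\ell^2;
\]
\item $\ell^2\Var_\pi(u)\le\kappa\|\sigma\nabla u\|^2$ for all $u\in\F$.
\end{enumerate}
\end{assumption}

For such an anchor we extend $b$ and $\sigma$ by zero outside $\Omega$. The function $V$ is a smooth approximation of $U$ and may be constant. The number $\kappa$ is a condition number. Section~\ref{sec:barrier} constructs a barrier anchor for every $\C$ and $U$.

The form $u\mapsto\|\sigma\nabla u\|^2$ with domain $\F$ is closed and densely defined. Let $A\ge0$ be its self adjoint operator on $L^2(\pi)$, so that $\|A^{1/2}u\|=\|\sigma\nabla u\|$. Then $A1=0$, and (ii) says that $A\ge\ell^2/\kappa$ on mean zero functions.

\begin{lemma}[Weighted Hessian bound]\label{lem:hessian}
Under Assumption~\ref{as:barrier}, every $f\in\mathcal D(A)$ lies in $H^2_{\rm loc}(\Omega)$ and satisfies $Af=-\mathcal Lf$ and
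\[
\|\sigma^2\nabla^2f\|\le C\left(\|Af\|+\ell\|\sigma\nabla f\|\right).
\]
\end{lemma}
\begin{proof} See Appendix~\ref{pf:hessian}.\end{proof}

No boundary term enters this estimate, which is why corners of $\C$ cause no difficulty.

\subsection{Discrete time analysis}

Replacing $(U_0,\eta)$ by $(U_0+2\log\ell,\ell^2\eta)$ leaves the iterates, $\omega$ and $\kappa$ unchanged and turns $\ell$ into $1$. We state the intermediate results in this normalization.

We first remove the very large Gaussian steps. Let $\theta:=\sqrt{2\eta}$ and $\varrho:=1/(8\theta)$. For small $\eta$, fix a smooth radial function $\psi$ with $\mathbf 1_{B(0,\varrho/2)}\le\psi\le\mathbf 1_{B(0,\varrho)}$ and $|\nabla\psi|\le1$. Let $\zeta,\zeta_1,\zeta_2,\dots$ be independent with density $p(z)\propto\psi(z)^2e^{-|z|^2/2}$. The \emph{cut off chain} is
\begin{equation}\label{eq:cutoff}
\hat x_{k+1}=\hat x_k+\eta b(\hat x_k)+\theta\sigma(\hat x_k)\zeta_{k+1},\qquad \hat x_0=x_0.
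\end{equation}
It never leaves $\Omega$, and its transition operator $Q$ is bounded on $L^2(\pi)$ (Appendix~\ref{pf:aux}). The adjoint $Q^*$ propagates densities relative to $\pi$. Set
\[
\|h\|_V^2:=\int h^2e^{V-U}d\pi,\qquad N(h)^2:=\|\sigma\nabla h\|^2+d\|h\|^2.
\]
The norms $\|\cdot\|_V$ and $\|\cdot\|$ agree up to a factor $e^{\omega/2}$. The first lemma is a discrete energy inequality.

\begin{lemma}[One step smoothing]\label{lem:smoothing}
Let Assumption~\ref{as:barrier} hold with $\ell=1$, and let $d\eta\le c$. There are constants $0<c_1\le1\le C_1$ such that, for all $h\in L^2(\pi)$, we have $Q^*h\in\F$ and
\[
\|Q^*h\|_V^2+c_1\eta N(Q^*h)^2\le\|h\|_V^2+C_1d\eta\|h\|^2 .
\]
\end{lemma}
\begin{proof} See Appendix~\ref{pf:smoothing}.\end{proof}

The second lemma shows that the local error has order $\eta^2$ when it is tested against a function with one derivative.

\begin{lemma}[Local error]\label{lem:local}
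In the setting of Lemma~\ref{lem:smoothing}, for all $h\in\F$ and $f\in\mathcal D(A^{3/2})$,
\[
\left|\langle h,(Q-I+\eta A)f\rangle\right|\le C\eta^2N(h)\,\|A^{1/2}(I+A)f\|.
\]
\end{lemma}
\begin{proof} See Appendix~\ref{pf:local}.\end{proof}

Lemma~\ref{lem:smoothing} damps the high spectral modes of $A$, while Lemma~\ref{lem:local} shows that the low modes follow the continuous dynamics. Together they give both mixing and a bias bound.

\begin{proposition}[Mixing and stationary bias]\label{prop:mixing}
Let Assumption~\ref{as:barrier} hold with $\ell=1$, and let $\eta\le c/\sqrt{d\kappa}$.
\begin{enumerate}[(i)]
\item If $u\in L^2(\pi)$ has mean zero, then $\|(Q^*)^ku\|\le C\sqrt{d\kappa}\,e^{-ck\eta/\kappa}\|u\|$ for all $k\ge0$.
\item There is a probability density $h_*$ relative to $\pi$ with $Q^*h_*=h_*$ and $\|h_*-1\|\le1$. For every mean zero $g\in\F$,
\[
|\langle h_*,g\rangle|\le C\eta\sqrt d\left(\sqrt\kappa\,\|g\|+\|\sigma\nabla g\|\right).
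\]
\end{enumerate}
\end{proposition}
\begin{proof} See Appendix~\ref{pf:mixing}.\end{proof}

We now return to Gaussian noise and general $\ell$.

\begin{theorem}[First order bound for RALMC]\label{thm:main}
Let Assumption~\ref{as:barrier} hold and $\chi_0<\infty$. If $0<\ell^2\eta\le c/\sqrt{d\kappa}$ and $0\le k\le e^{c/(\ell^2\eta)}$, then the iterates \eqref{eq:RALMC} satisfy
\begin{equation}\label{eq:main}
\W_2(\mu_k,\pi)\le C\bar R\sqrt{d\kappa}\left(\sqrt{1+\chi_0}\;e^{-ck\ell^2\eta/\kappa}+\ell^2\eta\right).
\end{equation}
For the cut off chain the same bound holds for every $k\ge0$.
\end{theorem}
\begin{proof} See Appendix~\ref{pf:main}.\end{proof}

Some restriction on $k$ is needed with Gaussian noise, since an exceptionally large step lands on $\partial\C$, where the coefficients vanish. It does not affect the iteration complexity.

\begin{corollary}[Iteration complexity]\label{cor:complexity}
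Let Assumption~\ref{as:barrier} hold and $0<\ep\le\bar R/\log\log(16+\chi_0)$. For a sufficiently large constant $C_*$, set
\begin{equation}\label{eq:choice}
\eta:=\frac{\ep}{C_*\ell^2\bar R\sqrt{d\kappa}},\qquad
\Lambda:=\log\frac{1+\chi_0}{\ell^2\eta},\qquad
k_\ep:=\left\lceil\frac{C_*\kappa\Lambda}{\ell^2\eta}\right\rceil=\tO\left(\frac{\bar R\sqrt d\,\kappa^{3/2}}{\ep}\right).
\end{equation}
Then $\W_2(\mu_k,\pi)\le\ep$ for all $k_\ep\le k\le2k_\ep$.
\end{corollary}
\begin{proof} See Appendix~\ref{pf:complexity}.\end{proof}

\subsection{An explicit barrier reference potential}\label{sec:barrier}

Let $\C_j:=(1-2^{-j})\C$. For $n\in\mathbb N\cup\{\infty\}$ define
\begin{equation}\label{eq:Phi}
\Phi_n(x):=1+\frac1{r^2}\sum_{j=1}^n16^j\dist(x,\C_j)^2,\qquad \Phi:=\Phi_\infty.
\end{equation}
The sum is locally finite in $\Omega$. The gradient of $\dist(x,\C_j)^2$ is $2(x-\mathcal P_{\C_j}x)$, and $\mathcal P_{\C_j}$ is a rescaling of $\mathcal P_\C$. Hence $\Phi_n$ and $\nabla\Phi_n$ are computed exactly from $n$ projections onto $\C$.

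Let $U$ be $L$-Lipschitz, and choose any reference $V\in C^{1,1}(\C)$ with
\begin{equation}\label{eq:V}
|U-V|\le\omega,\qquad|\nabla V|\le L,\qquad|\nabla^2V|_\op\le M.
\end{equation}
The constant $V\equiv U(0)$ always qualifies, with $M=0$ and $\omega=LR$. A closer approximation, such as a Gaussian smoothing of $U$, reduces $\omega$ at the price of a larger $M$.

\begin{proposition}\label{prop:barrier}
Under \eqref{eq:V}, the anchor $U_0=V+\log\Phi$ satisfies Assumption~\ref{as:barrier} with
\[
\ell=C\left(r^{-1}+L+\sqrt M\right),\qquad
\kappa=d+C\ell^2\frac{R^2}{r^2}\left((d+LR)^2C_P+R^2\right).
\]
\end{proposition}
\begin{proof} See Appendix~\ref{pf:barrier}.\end{proof}

Only logarithmically many terms of \eqref{eq:Phi} are needed. The anchor is then bounded, with a Lipschitz gradient on all of $\C$.

\begin{theorem}[Complexity on every convex body]\label{thm:explicit}
Let $U$ be $L$-Lipschitz and let $V$ satisfy \eqref{eq:V}. Take $\ell,\kappa$ from Proposition~\ref{prop:barrier} and $\ep,\eta,\Lambda,k_\ep$ as in Corollary~\ref{cor:complexity}. If $n\ge C\Lambda$, then RALMC with $U_0=V+\log\Phi_n$ satisfies
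\[
\W_2(\mu_k,\pi)\le\ep\qquad\text{for all }k_\ep\le k\le2k_\ep.
\]
Each iteration uses one evaluation of $U$, $V$ and $\nabla V$, and $n+1$ projections. For fixed $r,R,L,M,\omega$,
\[
k_\ep=\tO\left(d^{7/2}/\ep\right).
\]
\end{theorem}
\begin{proof} See Appendix~\ref{pf:explicit}.\end{proof}

As in \cite{RALD}, the initial law enters through $\log(1+\chi_0)$. For the uniform law on $B(0,r)$ this is at most $d\log(R/r)+2LR$, which costs at most one more factor of $d$.

\subsection{Comparison with regular anchors and PLMC}

Fix $\C$, $U$, $U_0$ and an initial law $\mu_0\ne\pi$. Let $k^*(\ep)$ be the least $k\ge1$ for which some stepsize $\eta>0$ gives
\begin{equation}\label{eq:window}
\W_2(\mu_j,\pi)\le\ep\qquad\text{for all }k\le j\le2k.
\end{equation}
The window excludes an accidental cancellation between the mixing error and the bias at a single iteration. Our upper bounds were stated in the same form.

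\begin{theorem}[Lower bounds]\label{thm:lower}
The following hold for all sufficiently small $\ep$, with constants depending on $\C,U,U_0,\mu_0$.
\begin{enumerate}[(i)]
\item If $\partial\C$ is $C^4$ and $U_0\in C^{1,1}(\C)$, then $k^*(\ep)\ge c\,\ep^{-2}$.
\item If Assumption~\ref{as:barrier} holds and $\chi_0<\infty$, then $c\,\ep^{-1}\le k^*(\ep)\le C\ep^{-1}\log(1/\ep)$.
\end{enumerate}
\end{theorem}
\begin{proof} See Appendix~\ref{pf:lower}.\end{proof}

Both parts hold for each individual target. Part (i) includes the constant anchor, Gaussian smoothed anchors at a fixed smoothing level, and PLMC with a $C^{1,1}$ potential. It does not conflict with Theorem~\ref{thm:explicit}, where $n$ grows as $\ep\to0$.

\section{Conclusion}

A barrier in the anchor removes the boundary error of RALMC without changing its target. The discretization error drops to first order, and the complexity to $\tO(1/\ep)$, for Lipschitz potentials on arbitrary convex bodies. On smooth bodies no fixed regular anchor can do better than $\ep^{-2}$. We do not claim that the exponent $7/2$ of the dimension is optimal, and we have not tested the method numerically.

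\appendix
\section{Technical Proofs}

In Appendices~\ref{pf:hessian}--\ref{pf:main} we take $\ell=1$ and $d\eta\le c$. The latter follows from $\eta\le c/\sqrt{d\kappa}$ because $\kappa\ge d$. Assumption~\ref{as:barrier}(i) gives, almost everywhere in $\Omega$,
\begin{equation}\label{eq:coeff}
\sigma\le\dist(\cdot,\partial\C)\le R,\qquad |b|\le\sigma,\qquad|\nabla b|_\op\le3,\qquad\sigma|\nabla U|=|\sigma\nabla U_0+2\nabla\sigma|\le3.
\end{equation}
The extensions of $\sigma$ and $b$ by zero are Lipschitz on $\R^d$, with constants $1$ and $3$.

\subsection{Proof of Lemma~\ref{lem:hessian}}\label{pf:hessian}

\begin{proof}
Testing against $C_c^\infty(\Omega)$ gives $-\operatorname{div}(e^{-U_0}\nabla f)=e^{-U}Af$. Hence $\Delta f\in L^2_{\rm loc}$, so $f\in H^2_{\rm loc}$ and $Af=-\mathcal Lf$. For Lipschitz $\phi$ with compact support in $\Omega$,
\[
\int\phi^2\left(|\nabla^2f|^2-(\Delta f)^2\right)dx=2\int\phi\,\nabla\phi\cdot\left(\Delta f\,\nabla f-\nabla^2f\,\nabla f\right)dx.
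\]
This is integration by parts for smooth $f$, and it extends to $H^2_{\rm loc}$ by mollification. Young's inequality yields
\[
\int\phi^2|\nabla^2f|^2dx\le4\int\phi^2(\Delta f)^2dx+6\int|\nabla\phi|^2|\nabla f|^2dx.
\]
Take $\phi=(\sigma-\tau)_+^2e^{-U/2}$, for which $|\nabla\phi|\le4\sigma e^{-U/2}$ by \eqref{eq:coeff}. Let $\tau\downarrow0$ and use $\sigma^2|\Delta f|\le|Af|+\sigma|\nabla f|$.
\end{proof}

\subsection{Auxiliary estimates}\label{pf:aux}

\paragraph{The noise.}
Let $\xi$ be standard Gaussian with density $\gamma$. Since $d\eta\le c$, we have $\varrho\ge5\sqrt d$, and Gaussian concentration gives
\begin{equation}\label{eq:tail}
\beta:=\mathbb P(|\xi|>\varrho/2)\le e^{-\varrho^2/32}=e^{-1/(4096\eta)}\le1/2.
\end{equation}
Thus $\gamma\mathbf 1_{B(0,\varrho/2)}\le p\le2\gamma$. In particular $\zeta$ and $\xi$ can be coupled so that $\mathbb P(\zeta\ne\xi)\le\beta$. Put $S:=-\nabla\log p(\zeta)=\zeta-2\nabla\psi(\zeta)/\psi(\zeta)$. By symmetry and \eqref{eq:tail}, for every $w\in\R^d$,
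\begin{equation}\label{eq:noise}
\E\zeta=\E S=0,\qquad\E|S-\zeta|^2\le8\beta\le C\eta^3,\qquad\E(w\cdot\zeta)^2+\E(w\cdot S)^2\le C|w|^2.
\end{equation}
The last bound gives $\E|\zeta|^2\le Cd$. By duality it also gives $|\E[SX]|^2\le C\,\E X^2$ for any real random variable $X$.

\paragraph{The step maps.}
For $t\in[0,1]$ and $|z|\le\varrho$ let
\[
T_{t,z}(x):=x+t^2\eta b(x)+t\theta\sigma(x)z.
\]
Write $T=T_{t,z}$. The map $T-I$ has Lipschitz constant at most $3\eta+1/8\le1/4$ and vanishes outside $\Omega$. So $T$ is a bi-Lipschitz bijection of $\R^d$ that maps $\Omega$ onto $\Omega$. Moreover
\begin{equation}\label{eq:step}
|Tx-x|\le(\eta+\theta|z|)\sigma(x)\le\sigma(x)/4,
\end{equation}
so $\sigma/\sigma(x)\in[3/4,5/4]$ on the segment from $x$ to $Tx$. The Jacobian matrix $\nabla T$ is a rank one perturbation of $B:=I+t^2\eta\nabla b$, and therefore
\begin{equation}\label{eq:det}
\det\nabla T=\det B\,\left(1+t\theta\nabla\sigma\cdot B^{-1}z\right)=1+t\theta\nabla\sigma\cdot z+O(d\eta)\in[1/2,2].
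\end{equation}
Let $J:=e^{U-U\circ T}\det\nabla T$. By \eqref{eq:coeff}, \eqref{eq:step} and \eqref{eq:det}, we have $C^{-1}\le J\le C$ and
\begin{equation}\label{eq:J}
|J-1|+\left|(\sigma/\sigma\circ T)^3-1\right|\le C(\theta|z|+d\eta).
\end{equation}
The change of variables formula reads
\begin{equation}\label{eq:change}
\int(u\circ T)J\,d\pi=\int u\,d\pi,\qquad\text{and hence}\qquad\|u\circ T\|\le C\|u\|.
\end{equation}
From now on $T_t:=T_{t,\zeta}$ and $\dot T_t:=2t\eta b+\theta\sigma\zeta$. Since $Qu=\E[u\circ T_1]$, the operator $Q$ is bounded. For scalar or vector valued $u\in H^1_{\rm loc}(\Omega)$ and $0\le s\le t\le1$,
\begin{equation}\label{eq:chain}
u\circ T_t-u\circ T_s=\int_s^t(\nabla u\circ T_\tau)\,\dot T_\tau\,d\tau\qquad\text{almost everywhere}.
\end{equation}
This is clear for smooth $u$. It extends by approximation, using \eqref{eq:change} and the fact that all the maps $T_{t,z}$ send a compact subset of $\Omega$ into a fixed compact subset.

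\paragraph{Two averaged bounds.}
For $j\in\{0,1\}$,
\begin{equation}\label{eq:transport}
\E\left\|\sigma^j(u\circ T_t-u\circ T_s)\right\|^2\le C\eta\|\sigma^{j+1}\nabla u\|^2.
\end{equation}
Indeed, apply Jensen's inequality in \eqref{eq:chain}, then $\sigma\le\frac43\sigma\circ T_\tau$ and \eqref{eq:change} for fixed $\zeta$. This bounds the left side by $C\,\E\int\sigma^{2j+2}(\eta^2|\nabla u|^2+\eta|\nabla u\,\zeta|^2)\,d\pi$. Finally $\E|\nabla u\,\zeta|^2\le C|\nabla u|^2$ by \eqref{eq:noise}.

Next, for $h\in\F$, $F\in L^2(\pi;\R^d)$ and $s\in[0,1]$,
\begin{equation}\label{eq:cancel}
\left|\E\int h\left(\frac{\sigma}{\sigma\circ T_s}\right)^3\zeta\cdot(F\circ T_s)\,d\pi\right|\le C\sqrt\eta\,N(h)\|F\|.
\end{equation}
To see this, note that \eqref{eq:change} gives $\E\int(h\circ T_s)J\,\zeta\cdot(F\circ T_s)\,d\pi=\E\zeta\cdot\int hF\,d\pi=0$. Subtract this expression. By \eqref{eq:J} and \eqref{eq:transport},
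\[
\E\left\|h(\sigma/\sigma\circ T_s)^3-(h\circ T_s)J\right\|^2\le C\,\E\|h\circ T_s-h\|^2+Cd\eta\|h\|^2\le C\eta N(h)^2.
\]
Also $\E\|\zeta\cdot(F\circ T_s)\|^2\le C\,\E\|\zeta\cdot F\|^2\le C\|F\|^2$. The Cauchy--Schwarz inequality proves \eqref{eq:cancel}.

\subsection{Proof of Lemma~\ref{lem:smoothing}}\label{pf:smoothing}

\begin{proof}
We work with Lebesgue densities. Put $v:=h\pi$ and $m:=Z^{-1}e^{-V}$, so that $\|h\|_V^2=\int v^2/m\,dx$. Write $T=T_1$. The image of $v\,dx$ under $T$ has the random density $v_\zeta:=(v/\det\nabla T)\circ T^{-1}$, and $\bar v:=\E v_\zeta=(Q^*h)\pi$. Define
\[
\mathcal V:=\int\frac{\E(v_\zeta-\bar v)^2}{m}\,dx.
\]
We show that one step dissipates $\mathcal V$ and that $\mathcal V$ controls the gradient of $\bar v$.

By \eqref{eq:step} and the bounds on $V$, we have $V\circ T-V=\theta\sigma\nabla V\cdot\zeta+O(\eta(1+|\zeta|^2))$, and this quantity is bounded. With \eqref{eq:det},
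\[
\frac{e^{V\circ T-V}}{\det\nabla T}=1+\theta(\sigma\nabla V-\nabla\sigma)\cdot\zeta+O\left(\eta(d+|\zeta|^2)\right).
\]
The linear term has mean zero. Changing variables, we obtain
\begin{equation}\label{eq:dissipate}
\|Q^*h\|_V^2+\mathcal V=\E\int\frac{v_\zeta^2}{m}\,dx=\int\frac{v^2}{m}\,\E\left[\frac{e^{V\circ T-V}}{\det\nabla T}\right]dx\le(1+Cd\eta)\|h\|_V^2.
\end{equation}

For the gradient, start from
\[
\bar v(y)=\int_\Omega\frac{v(x)}{(\theta\sigma(x))^d}\,p\left(\frac{y-x-\eta b(x)}{\theta\sigma(x)}\right)dx.
\]
Only points with $\sigma(x)\ge\frac45\sigma(y)$ contribute, so $\bar v\in C^1(\Omega)$ and we may differentiate under the integral. The result is the density of the measure $B\mapsto-\E\int\mathbf 1_B(Tx)\,S\,v(x)/(\theta\sigma(x))\,dx$. Hence $\nabla\bar v=-\E[Sv_\zeta/(\theta\,\sigma\circ T^{-1})]$ almost everywhere. Since $\E S=0$,
\[
\theta\sigma\nabla\bar v=-\E\left[S(v_\zeta-\bar v)\right]-\E\left[S\,v_\zeta\left(\frac{\sigma}{\sigma\circ T^{-1}}-1\right)\right].
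\]
The last parenthesis is at most $\eta+\theta|\zeta|$ in absolute value, by \eqref{eq:step}. Use $|\E[SX]|^2\le C\,\E X^2$, together with the bound $\int v_\zeta^2/m\,dx\le C\|h\|^2$, which holds for each value of $\zeta$. This gives
\[
\eta\int\frac{\sigma^2|\nabla\bar v|^2}{m}\,dx\le C\mathcal V+Cd\eta\|h\|^2.
\]
Finally $\nabla Q^*h=\nabla\bar v/\pi+(Q^*h)\nabla U$ and $\sigma|\nabla U|\le3$. So $\eta N(Q^*h)^2\le C\mathcal V+Cd\eta\|h\|^2$. Combine this with \eqref{eq:dissipate}.
\end{proof}

\subsection{Proof of Lemma~\ref{lem:local}}\label{pf:local}

\begin{proof}
Put $g:=\mathcal Lf=-Af\in\F$ and $G:=g/\sigma^2=\Delta f-\nabla U_0\cdot\nabla f$. Define
\[
F:=\sigma^3\left(\nabla G+\nabla^2U_0\,\nabla f\right),\qquad K_f:=\|A^{1/2}(I+A)f\|.
\]
We have $|F|\le\sigma|\nabla g|+2|g|+\sigma|\nabla f|$. By spectral calculus and Lemma~\ref{lem:hessian},
\begin{equation}\label{eq:Kf}
\|\sigma\nabla f\|+\|\sigma^2\nabla^2f\|+\|F\|\le CK_f.
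\end{equation}

By \eqref{eq:chain}, $Qf-f=\int_0^1\E[(\nabla f\circ T_t)\cdot(2t\eta b+\theta\sigma\zeta)]\,dt$. For fixed $x\in\Omega$ and $t>0$, integration by parts in the noise variable gives $\E[S\cdot(\nabla f\circ T_t)]=t\theta\sigma\,\E[\Delta f\circ T_t]$. Since $\theta^2=2\eta$, it follows that
\begin{equation}\label{eq:expand}
(Q-I+\eta A)f=\mathcal R+\eta\int_0^12t\,\E\Gamma_t\,dt,
\end{equation}
where
\[
\mathcal R:=\theta\sigma\int_0^1\E\left[(\zeta-S)\cdot(\nabla f\circ T_t)\right]dt,\qquad
\Gamma_t:=\sigma^2\left[\Delta f\circ T_t-\nabla U_0\cdot(\nabla f\circ T_t)-G\right].
\]
By \eqref{eq:noise} and \eqref{eq:change}, $\|\mathcal R\|\le C\eta^2\|\sigma\nabla f\|$. It remains to prove $|\E\langle h,\Gamma_t\rangle|\le C\eta N(h)K_f$.

Substitute $\Delta f=G+\nabla U_0\cdot\nabla f$, and apply \eqref{eq:chain} to $G$ and to $\nabla U_0$:
\begin{align*}
\Gamma_t&=\sigma^2\left[G\circ T_t-G+(\nabla U_0\circ T_t-\nabla U_0)\cdot(\nabla f\circ T_t)\right]\\
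&=\sigma^2\int_0^t\dot T_s\cdot\left[\nabla G\circ T_s+(\nabla^2U_0\circ T_s)(\nabla f\circ T_t)\right]ds=\int_0^t(I_1+I_2+I_3)\,ds,
\end{align*}
with
\begin{gather*}
I_1:=2s\eta\,\frac{\sigma^2\,b\cdot(F\circ T_s)}{(\sigma\circ T_s)^3},\qquad
I_2:=\theta\left(\frac{\sigma}{\sigma\circ T_s}\right)^3\zeta\cdot(F\circ T_s),\\
I_3:=\sigma^2\,\dot T_s\cdot(\nabla^2U_0\circ T_s)\left(\nabla f\circ T_t-\nabla f\circ T_s\right).
\end{gather*}
Since $|b|\le\sigma$, we have $|\E\langle h,I_1\rangle|\le C\eta\|h\|\|F\|$. By \eqref{eq:cancel}, $|\E\langle h,I_2\rangle|\le C\eta N(h)\|F\|$. For the third term,
\[
|I_3|\le C(\eta+\theta|\zeta|)\,\sigma\,|\nabla f\circ T_t-\nabla f\circ T_s|.
\]
The Cauchy--Schwarz inequality and \eqref{eq:transport}, with $j=1$ and $u=\nabla f$, give $|\E\langle h,I_3\rangle|\le C\eta\sqrt d\,\|h\|\,\|\sigma^2\nabla^2f\|$. As $\sqrt d\,\|h\|\le N(h)$, the lemma follows from \eqref{eq:Kf} and \eqref{eq:expand}.
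\end{proof}

\subsection{Proof of Proposition~\ref{prop:mixing}}\label{pf:mixing}

\begin{proof}
\emph{(i)} Let $u_k:=(Q^*)^ku$. These functions have mean zero because $Q1=1$, and they lie in $\F$ for $k\ge1$. Set $K:=2C_1d/c_1$, and let $\Pi$ be the spectral projection of $A$ onto $[1/\kappa,K]$. For $k\ge1$ write
\[
N_k:=N(u_k),\qquad H_k:=\|u_k\|_V^2+c_1\eta N_k^2,\qquad E_k:=\|A^{-1/2}\Pi u_k\|^2.
\]
Since $\|u_k\|^2\le\|\Pi u_k\|^2+N_k^2/K$, Lemma~\ref{lem:smoothing} gives
\begin{equation}\label{eq:high}
H_{k+1}\le H_k-\frac{c_1}2\eta N_k^2+C_1d\eta\|\Pi u_k\|^2.
\end{equation}

For the low modes, define $w_k$ in the range of $\Pi$ by
\[
\Pi u_{k+1}=(I-\eta A)\Pi u_k+\eta Aw_k.
\]
For $\phi$ in that range, Lemma~\ref{lem:local} yields
\[
|\langle w_k,\phi\rangle|=\eta^{-1}\left|\langle u_k,(Q-I+\eta A)A^{-1}\phi\rangle\right|\le C\eta N_k\left(\sqrt\kappa+\sqrt K\right)\|\phi\|.
\]
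As $K\le C\kappa$, we get $\|w_k\|^2\le C\eta^2\kappa N_k^2$. We may assume $\eta K\le1$. For $0<\lambda\le K$ and real $x,w$, convexity of the square (used similarly in \cite{PW}) gives
\[
\lambda^{-1}\left((1-\eta\lambda)x+\eta\lambda w\right)^2\le\lambda^{-1}x^2-\eta x^2+\eta w^2.
\]
By the spectral theorem,
\begin{equation}\label{eq:low}
E_{k+1}\le E_k-\eta\|\Pi u_k\|^2+C\eta^3\kappa N_k^2.
\end{equation}

Put $\Psi_k:=H_k+2C_1dE_k$. When $d\kappa\eta^2$ is small enough, \eqref{eq:high} and \eqref{eq:low} give
\[
\Psi_{k+1}\le\Psi_k-C_1d\eta\|\Pi u_k\|^2-\frac{c_1}4\eta N_k^2\le\left(1-\frac{c\eta}\kappa\right)\Psi_k.
\]
The last step uses $E_k\le\kappa\|\Pi u_k\|^2$ and $H_k\le CN_k^2$. Finally $\|u_k\|^2\le C\Psi_k$, and $\Psi_1\le Cd\kappa\|u\|^2$ by Lemma~\ref{lem:smoothing}. This proves (i).

\emph{(ii)} By (i), the increments $(Q^*)^k(Q^*1-1)$ are summable in $L^2(\pi)$. So $(Q^*)^k1$ converges to a probability density $h_*$ with $Q^*h_*=h_*$. Lemma~\ref{lem:smoothing} gives $h_*\in\F$ and $N(h_*)\le C\sqrt d\,\|h_*\|$.

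Let $g\in\F$ have mean zero and put $f:=A^{-1}g$. Invariance gives $\langle h_*,(Q-I)f\rangle=0$. By Lemma~\ref{lem:local},
\begin{equation}\label{eq:bias}
|\langle h_*,g\rangle|\le C\eta\sqrt d\,\|h_*\|\left(\sqrt\kappa\,\|g\|+\|\sigma\nabla g\|\right).
\end{equation}
Taking $g=h_*-1$ gives $\|h_*-1\|^2\le C\eta\sqrt{d\kappa}\,\|h_*\|^2\le\frac12\|h_*\|^2$. Since $\|h_*\|^2=1+\|h_*-1\|^2$, we conclude that $\|h_*-1\|\le1$ and $\|h_*\|\le\sqrt2$. Insert this into \eqref{eq:bias}.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:main}}\label{pf:main}

\begin{proof}
Peyre's inequality \cite{Pey} states that, for every probability measure $\mu$ on $\C$,
\[
\W_2(\mu,\pi)\le2\sup\left\{\int g\,d(\mu-\pi):g\in C^1(\R^d),\ \|\nabla g\|\le1\right\}.
\]
Take such a $g$ and subtract its mean. Then $\|g\|\le\sqrt{C_P}$, and $\|\sigma\nabla g\|\le R$ by \eqref{eq:coeff}. The density of $\hat x_k$ relative to $\pi$ is
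\begin{equation}\label{eq:hk}
h_k=h_*+(Q^*)^k(h_0-h_*),\qquad\|h_0-h_*\|\le\sqrt{\chi_0}+1.
\end{equation}
Both parts of Proposition~\ref{prop:mixing} now give
\[
|\langle h_k,g\rangle|\le C\eta\sqrt d\left(\sqrt{\kappa C_P}+R\right)+C\sqrt{d\kappa C_P(1+\chi_0)}\;e^{-ck\eta/\kappa}.
\]
This is \eqref{eq:main} for the cut off chain.

Next couple $\xi_j$ and $\zeta_j$, independently over $j$, with $\mathbb P(\xi_j\ne\zeta_j)\le\beta$. While the noises agree the projection is inactive and $x_j=\hat x_j$. Hence $\W_2(\mu_k,\Law(\hat x_k))\le2R\sqrt{k\beta}$. By \eqref{eq:tail} this is at most $CR\eta$ for $k\le e^{1/(8192\eta)}$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:complexity}}\label{pf:complexity}

\begin{proof}
Let $t:=1/(\ell^2\eta)=C_*\bar R\sqrt{d\kappa}/\ep$. Since $\ep\le\bar R$, we have $t\ge C_*\sqrt{d\kappa}$, so the stepsize condition holds for large $C_*$. The condition on $\ep$ also gives $\log(1+\chi_0)\le e^{\bar R/\ep}\le e^{t/C_*}$. Therefore
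\[
2k_\ep\le2+2t^3\left(e^{t/C_*}+\log t\right)\le e^{ct}
\]
for large $C_*$, and Theorem~\ref{thm:main} applies to all $k\le2k_\ep$. For $k\ge k_\ep$ and $cC_*\ge1$, we have $\sqrt{1+\chi_0}\,e^{-ck/(t\kappa)}\le1/t$. The right side of \eqref{eq:main} is then at most $2C\ep/C_*\le\ep/2$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:barrier}}\label{pf:barrier}

\begin{proof}
Let $|x|_\C:=\inf\{t>0:x\in t\C\}$ and $\delta(x):=1-|x|_\C$. The gauge $|\cdot|_\C$ is $r^{-1}$-Lipschitz.

\emph{Derivative bounds.} Fix $x\in\Omega$ and write $d_j:=\dist(x,\C_j)$. Then $d_j>0$ exactly when $2^j<1/\delta$, and $r(2^{-j}-\delta)\le d_j\le2^{-j}R$. If $\delta\le1/4$, there is $j\ge1$ with $2\delta\le2^{-j}<4\delta$, and the $j$th term of $\Phi$ is at least $4^j/4$. If $\delta>1/4$, we use $\Phi\ge1$. Summing a geometric series for the upper bound, we obtain
\begin{equation}\label{eq:Phisize}
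\frac1{64\,\delta^2}\le\Phi\le\frac{3R^2}{r^2\delta^2}.
\end{equation}
In particular $\Sigma:=\sum_{2^j\le1/\delta}16^j\le2\delta^{-4}\le C\Phi^2$. The field $\nabla d_j^2=2(I-\mathcal P_{\C_j})$ is $2$-Lipschitz and has length $2d_j$. By the Cauchy--Schwarz inequality, $|\nabla\Phi|\le2r^{-1}\sqrt{\Phi\Sigma}$. Also $|\nabla^2\Phi|_\op\le2r^{-2}\Sigma$ almost everywhere. Hence
\begin{equation}\label{eq:Phider}
|\nabla\log\Phi|\le Cr^{-1}\sqrt\Phi,\qquad|\nabla^2\log\Phi|_\op\le Cr^{-2}\Phi.
\end{equation}
Now $\sigma=e^{(U-V)/2}\Phi^{-1/2}\le e^{\omega/2}\Phi^{-1/2}$ vanishes at the boundary, and $\nabla\sigma=\frac\sigma2\nabla(U-V-\log\Phi)$. Since $\Phi\ge1$, \eqref{eq:V} and \eqref{eq:Phider} give Assumption~\ref{as:barrier}(i) with the stated $\ell$.

\emph{Spectral gap.} We prove a quantitative form of the weighted Poincar\'e inequality of \cite{BS}. Put $d_L:=d+LR$ and $t_0:=1-1/(2d_L)$. For $t\in[t_0,1]$ and $w\ge0$, a dilation gives
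\begin{equation}\label{eq:dilate}
\int w(tx)\,\pi(dx)\le t^{-d}e^{LR(1-t)}\int_{t\C}w\,d\pi\le4\int_{t\C}w\,d\pi.
\end{equation}
For $u\in\F$, the function $u_0(x):=u(t_0x)$ lies in $H^1(\Omega)$. As $\delta\ge1/(2d_L)$ on $t_0\C$,
\[
\Var_\pi(u_0)\le4C_P\int_{t_0\C}|\nabla u|^2d\pi\le16\,d_L^2C_P\|\delta\nabla u\|^2.
\]
Next, $\delta(tx)\ge1-t+\delta(x)/2$ for $t\in[t_0,1]$, so $\int_{t_0}^1\delta(tx)^{-3/2}dt\le3\delta(x)^{-1/2}$. Integrate $\nabla u$ along rays and apply the Cauchy--Schwarz inequality. For almost every $x$,
\[
|u(x)-u_0(x)|^2\le3R^2\delta(x)^{-1/2}\int_{t_0}^1\left(\delta^{3/2}|\nabla u|^2\right)(tx)\,dt.
\]
Now use \eqref{eq:dilate} and $\delta(y/t)\ge t-|y|_\C$ for $y\in t\C$:
\[
\|u-u_0\|^2\le12R^2\int\left(\delta^{3/2}|\nabla u|^2\right)(y)\int_{|y|_\C}^1\frac{dt}{\sqrt{t-|y|_\C}}\,\pi(dy)=24R^2\|\delta\nabla u\|^2.
\]
Thus $\Var_\pi(u)\le48(d_L^2C_P+R^2)\|\delta\nabla u\|^2$. By \eqref{eq:Phisize}, $\delta^2\le3e^\omega(R/r)^2\sigma^2$, which gives Assumption~\ref{as:barrier}(ii) with the stated $\kappa$.
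\end{proof}

The verification uses only $\Phi\ge1$, \eqref{eq:Phisize} and \eqref{eq:Phider}. On the unit ball these also hold for $\Phi=(1-|x|^2)^{-2}$, so \eqref{eq:ball} comes from a barrier anchor.

\subsection{Proof of Theorem~\ref{thm:explicit}}\label{pf:explicit}

\begin{proof}
Let $\hat x_k$ be the cut off chain for the anchor $V+\log\Phi$, and let $x_k$ be RALMC for $V+\log\Phi_n$. Their coefficients agree where $\delta\ge2^{-n}$. Under the coupling of Appendix~\ref{pf:main}, the chains therefore coincide up to step $2k_\ep$, unless the noises differ or $\delta(\hat x_j)<2^{-n}$ for some $j<2k_\ep$.

By dilation, $\pi((1-s)\C)\ge(1-s)^de^{-LRs}\ge1-d_Ls$ for $s\in[0,1]$. So $\pi(\delta<2^{-n})\le d_L2^{-n}$. By \eqref{eq:hk} and Proposition~\ref{prop:mixing}, $\|h_j\|\le C\sqrt{d\kappa(1+\chi_0)}$. The Cauchy--Schwarz inequality and a union bound give
\[
\mathbb P\left(\delta(\hat x_j)<2^{-n}\text{ for some }j<2k_\ep\right)\le Ck_\ep\sqrt{d\kappa(1+\chi_0)d_L2^{-n}}.
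\]
We have $d\le d_L\le\kappa\le(\ell^2\eta)^{-2}$ and $k_\ep\le e^{C\Lambda}$. So the right side is at most $(\ell^2\eta)^2$ when $n\ge C\Lambda$. This adds at most $2R\ell^2\eta\le\ep/2$ to the bound $\ep/2$ of Appendix~\ref{pf:complexity}.

For fixed $r,R,L,M,\omega$, the quantities $C_P$, $\bar R$ and $\ell$ are bounded independently of $d$, and $\kappa$ is at most a multiple of $d^2$. Then \eqref{eq:choice} gives $k_\ep=\tO(d^{7/2}/\ep)$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:lower}}\label{pf:lower}

\begin{proof}
The upper bound in (ii) is Corollary~\ref{cor:complexity}. For the lower bounds, let $(k,\eta)$ satisfy \eqref{eq:window}. In both cases $b$ and $\sigma$ are Lipschitz on $\C$, and $\sigma\ge c$ on the open ball $B_0$ of radius $r/2$ about the origin.

\emph{Step 1: $\eta\to0$ as $\ep\to0$, and $k\eta\ge c$.} Suppose that $\eta\ge\eta_0>0$ along a sequence $\ep\to0$. From any point of $B_0$, the first coordinate of the proposal is Gaussian with variance at least $c\eta_0$. It exceeds $R$ in absolute value with probability at least some $c(\eta_0)>0$. Hence $\mu_{k+1}(\partial\C)\ge c(\eta_0)\mu_k(B_0)$. This is impossible, since $\mu_k$ and $\mu_{k+1}$ converge weakly to $\pi$, while $\pi(\partial\C)=0<\pi(B_0)$.

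Nonexpansiveness of the projection gives $\E|x_{j+1}-x_0|^2\le\E|x_j-x_0|^2+C\eta$. Thus $\W_2(\mu_0,\pi)-\ep\le\sqrt{Ck\eta}$, and $k\eta\ge c$ because $\mu_0\ne\pi$. It now suffices to prove $\eta\le C\ep^2$ in case (i) and $\eta\le C\ep$ in case (ii).

\emph{Step 2: averaged balance.} Let $x$ have law $\bar\mu:=k^{-1}\sum_{j=k}^{2k-1}\mu_j$, and put $y:=x+\eta b(x)+\sqrt{2\eta}\,\sigma(x)\xi$ with $\xi$ independent of $x$. For each fixed Lipschitz $f$ on $\C$, \eqref{eq:window} and Step 1 give
\begin{equation}\label{eq:balance}
\bar\mu(f)=\pi(f)+O(\ep),\qquad\E f(\mathcal P_\C y)-\E f(x)=\frac{\mu_{2k}(f)-\mu_k(f)}k=O(\ep\eta).
\end{equation}
For $f\in C^2(\R^d)$, the divergence theorem gives
\begin{equation}\label{eq:div}
\pi(\mathcal Lf)=Z^{-1}\int_{\partial\C}\sigma^2e^{-U}\,\nabla f\cdot\nu,
\end{equation}
where $\nu$ is the outward unit normal.

\emph{Step 3: case (i).} For $f\in C_b^4(\R^d)$, Taylor's formula gives $\E f(y)-\E f(x)=\eta\bar\mu(\mathcal Lf)+O(\eta^2)$, and $\mathcal Lf$ is Lipschitz. By \eqref{eq:balance},
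\begin{equation}\label{eq:overshoot}
\E\left[f(y)-f(\mathcal P_\C y)\right]=\eta\left(\pi(\mathcal Lf)+O(\ep+\eta)\right).
\end{equation}
Choose $\varphi\in C_b^4(\R^d)$ that is negative in $\Omega$, positive outside $\C$, and equal to the signed distance near $\partial\C$. By \eqref{eq:div}, $\pi(\mathcal L\varphi)>0$ and $\pi(\mathcal L(\varphi^2))=0$. Put $Y:=\varphi(y)_+$. Applying \eqref{eq:overshoot} to $\varphi$ and $\varphi^2$ gives
\[
\E Y\ge c\eta,\qquad\E Y^2\le C\eta(\ep+\eta).
\]
Hence $\mathbb P(y\notin\C)\ge(\E Y)^2/\E Y^2\ge c\eta/(\ep+\eta)$. The law of $\mathcal P_\C y$ is $\bar\mu+(\mu_{2k}-\mu_k)/k$, and $1/k\le C\eta$. For small $\ep$ we deduce
\[
\bar\mu(\partial\C)\ge\mathbb P(y\notin\C)-\frac1k\ge\frac{c\eta}{\ep+\eta}.
\]
Given $x\in\partial\C$, the event $\{\xi\cdot\nu(x)\ge1,\ |\xi|\le2\}$ has a fixed positive probability. On it, $Y=\dist(y,\C)\ge(y-x)\cdot\nu(x)\ge c\sqrt\eta$, by convexity and because $\sigma\ge c$ on $\C$. So $\E Y^2\ge c\eta\bar\mu(\partial\C)$. Comparing the two bounds on $\E Y^2$ gives $(\ep+\eta)^2\ge c\eta$. Since $\eta\to0$, this forces $\eta\le C\ep^2$.

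\emph{Step 4: case (ii).} Take $f(x)=|x|^2$. Then $\mathcal Lf=2d\sigma^2+2b\cdot x$ is Lipschitz, and we have the exact identity
\[
\E f(y)-\E f(x)=\eta\bar\mu(\mathcal Lf)+\eta^2\bar\mu(|b|^2).
\]
Here $\pi(\mathcal Lf)=0$ by \eqref{eq:div}, since $\sigma$ vanishes on $\partial\C$. Also $\pi(|b|^2)>0$, since $U_0$ is not constant. By \eqref{eq:step} and \eqref{eq:tail}, $\mathbb P(y\notin\C)\le e^{-c/\eta}$, so $\E|f(y)-f(\mathcal P_\C y)|\le Ce^{-c/\eta}$. Now \eqref{eq:balance} gives
\[
\eta^2\left(\pi(|b|^2)-C\ep\right)\le C\ep\eta+Ce^{-c/\eta}.
\]
Since $\eta\to0$, it follows that $\eta\le C\ep$.
\end{proof}

\end{document}
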